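# Lipschitz Bandits: Optimal Regret, Uniformly in the Arms and the Gaps

Claude

*Autonomous unpublished manuscript*

## Abstract

Magureanu, Combes and Proutiere showed that the optimal regret of a Lipschitz bandit with $K$ arms on a line is asymptotically $C(\theta)\log T$, where $C(\theta)$ is the value of a linear program. Their bound, like later ones, has lower order terms that can far exceed $C(\theta)\log T$ when arms are numerous or gaps are small. We remove these terms. For Bernoulli means in $[\kappa,1-\kappa]$ and a unique best arm, one anytime algorithm has regret at most
$$C(\theta)\big(\log T+A(\log T)^{5/6}\log\log T\big)$$
for all $T\ge3$, where $A$ depends only on $\kappa$. This follows from a sharper bound, in terms of a linear program that depends on the horizon, for which we prove a matching finite time lower bound. Together they give the exact leading term of the regret even when the number of arms and the inverse gaps grow polynomially with $T$. We also show that such uniform optimality is impossible in the plane with the supremum norm.

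## 1 Introduction

Lai and Robbins (1985) determined the best logarithmic growth rate of the regret for unrelated arms, and Graves and Lai (1997) extended their theory to structured problems. For $K$ arms in $[0,1]$ with a Lipschitz mean reward $\theta$, Magureanu, Combes and Proutiere (2014) identified this rate as the value $C(\theta)$ of a linear program (LP). Assuming that the LP has a unique solution, they proved that their algorithm OSLB has regret at most
$$(1+\epsilon)C^\delta(\theta)\log T+C_1\log\log T+K^3\epsilon^{-1}\delta^{-2}+3K\delta^{-2},\tag{1}$$
where $C^\delta(\theta)\to C(\theta)$ at an unspecified rate as $\delta\to0$. The Lipschitz structure matters most when $K$ is large, and then (1) says little. For a triangular reward function on a regular grid, $C(\theta)$ is of order $K$, so the first term of (1) leads only if $\log T\gg K^2$.

Asymptotically optimal algorithms are now known for general structures (Combes et al., 2017; Degenne et al., 2020; Dong and Ma, 2023; Van Parys and Golrezaei, 2024). Degenne et al. give finite time bounds, whose asymptotic regime begins once $\log T$ exceeds a power of $C(\theta)$. Wagenmaker and Foster (2023) control the lower order terms by a coefficient that measures the difficulty of learning the optimal allocation. For linear bandits, Tirinzoni et al. (2020) and Kirschner et al. (2021) obtain lower order terms that do not scale with the number of arms. For Lipschitz bandits, bounds free of $K$ come from adaptive discretization (Kleinberg et al., 2008; Bubeck et al., 2011; Potfer and Perchet, 2026), but they lose constant or logarithmic factors. To our knowledge, no earlier bound for Lipschitz bandits has leading constant one together with a relative error that vanishes uniformly in the arms and the gaps.

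With many arms or small gaps, $\log T$ is itself too large a factor. For unrelated arms, the correct factor was studied by Lai (1987), Lattimore (2018), and Chan and Hu (2019). We find its counterpart under the Lipschitz structure.

**Our contributions.**

(a) We define an LP whose value $C_T(\theta)\le C(\theta)\log T$ depends on the horizon, and prove a finite time regret lower bound with leading term $C_T(\theta)$ (Theorem 1).

(b) We show that these LPs are stable under relative errors in the gaps, with constants that do not depend on the arms (Theorem 2). This replaces the uniqueness assumption behind (1).

(c) We give an anytime algorithm, STS, whose regret has leading term $C_T(\theta)$ (Theorem 3). In particular, with a unique best arm, its regret is at most $(1+o(1))C(\theta)\log T$ uniformly in the number and positions of the arms, the Lipschitz constant and the gaps (Corollary 1).

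(d) We prove that no algorithm has this property in dimension two or three under the supremum norm (Theorem 4).

## 2 Models

Multiplying the positions of the arms by the known Lipschitz constant makes that constant equal to one. So let $\mathcal X\subset\mathbb R$ be any finite set of arms, and let $\Theta$ be the set of $\theta\in[0,1]^{\mathcal X}$ with $|\theta_x-\theta_y|\le|x-y|$. Arm $x$ yields independent Bernoulli rewards of mean $\theta_x$. For $\kappa\in(0,1/2)$, put $\Theta_\kappa=\Theta\cap[\kappa,1-\kappa]^{\mathcal X}$. Throughout, **$A$ denotes a constant that depends only on $\kappa$** and may change from line to line.

Write $\theta^\star=\max_x\theta_x$, $\Delta_x=\theta^\star-\theta_x$ and $\mathcal X^-=\{x:\Delta_x>0\}$. If $t_x(T)$ counts the plays of $x$ in the first $T$ rounds, the regret of an algorithm $\pi$ is $R^\pi(T)=\sum_x\Delta_x\mathbb E[t_x(T)]$.

Let $I(p,q)$ be the Bernoulli KL divergence. Set $I^+(p,q)=I(p,q)$ if $p<q$, and $I^+(p,q)=0$ otherwise. One play of $y$ gives information
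$$a(y,x)=I^+(\theta_y,\theta^\star-|x-y|)$$
against the optimality of $x$. For $f:\mathcal X^-\to[0,\infty)$, define
$$\Phi(f)=\min\Big\{\sum_{y\in\mathcal X^-}c_y\Delta_y:\ c\ge0,\ \sum_{y\in\mathcal X^-}c_y\,a(y,x)\ge f(x)\ \ \forall x\in\mathcal X^-\Big\}.\tag{2}$$
The map $\Phi$ is monotone, subadditive and positively homogeneous. The constant of Magureanu et al. is $C(\theta)=\Phi(1)$.

For $m\ge0$, let $r_m=2^{-m}$. A *cell of level $m$* is a nonempty set $Q=\mathcal X\cap[ir_m,(i+1)r_m)$ with $i\in\mathbb Z$, and we write $r_Q=r_m$. Cells of different levels are regarded as distinct. The *children* of $Q$ are the cells of the next level that it contains. The $m$-th *shell* is $S_m=\{x:r_m/2<\Delta_x\le r_m\}$, and $m(x)$ is the index of the shell containing $x\in\mathcal X^-$.

Let $N_m$ be the number of cells of level $m$ that contain an arm with gap at most $r_m$. Define
$$H_m=\sum_{l\le m}2^lN_l,\qquad T_m=2^mH_m,\qquad z_m=2^m\,\#\{\text{cells of level $m$ meeting }S_m\}.$$
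Thus $H_m$ is the usual covering-number cost of reaching accuracy $r_m$, without a logarithm, and $T_m$ is the horizon at which a loss of $r_m$ per round equals this cost. Since $1\le N_{m+1}\le2N_m$,
$$4^m\le T_m,\qquad 2T_m\le T_{m+1}\le10T_m,\qquad\sum_{l\le m}z_l\le H_m.\tag{3}$$

## 3 Regret Lower Bound

Define
$$\ell_T(x)=\max\{0,\log(T/T_{m(x)})\},\qquad C_T(\theta)=\Phi(\ell_T).$$
This LP has the same matrix as that of $C(\theta)$, but the evidence required against each arm is $\ell_T(x)$ instead of $\log T$.

Error terms are measured by $B_T(\theta)=H_{m_T}$, where $m_T$ is the least $m\ge0$ such that either $T_m\ge T$ or all shells $S_l$ with $l>m$ are empty. We will see that $B_T(\theta)\le AC(\theta)$ when there are at least two arms and the best one is unique.

A finite time lower bound requires a quantitative form of the Lai–Robbins condition of uniform goodness, as in Garivier et al. (2019). We call $\pi$ *$G$-good at time $T$* if, for every $\lambda\in\Theta$ and every $m$,
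$$\sum_{x\in S_m(\lambda)}\mathbb E_\lambda[t_x(T)]\le G\,T_m(\lambda).$$
The analysis of the zooming algorithm of Kleinberg et al. (2008) rests on a guarantee of this type with $G=O(\log T)$.

**Theorem 1.** *Let $T\ge3$ and $G\ge1$. If $\pi$ is $G$-good at time $T$, then for all $\theta\in\Theta_\kappa$,*
$$R^\pi(T)\ge C_T(\theta)-A\,B_T(\theta)\,(\log G+\log\log T).$$

The proofs of all results are in the appendices.

## 4 The STS Algorithm

STS (Survey, Test, Search) runs in epochs. In each epoch it estimates the gaps at a low confidence level, solves an LP to design tests against the arms that look suboptimal, and searches the arms that the tests fail to discard. Estimating, verifying and falling back is a familiar pattern; see Lattimore and Szepesvári (2017). The last stage is a version of stochastic optimistic optimization (Munos, 2014).

Two features keep the number of arms out of the bounds. First, the estimates need not all be correct at once, because an error is repaired only where it occurs. Second, an epoch that multiplies time by $e^h$ collects only about $h$ units of evidence. Confidence then accumulates through independent repetitions.

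Let $n_0=0$ and $n_j=\lceil\exp(j^6)\rceil$ for $j\ge1$. Epoch $j$ consists of the rounds in $(n_{j-1},n_j]$. For $j\ge2$, put
$$h_j=\log(n_j/n_{j-1}),\qquad\gamma_j=h_j+j.$$
Both are of order $j^5$.

A *batch* is a nonempty run of plays of one arm whose length is fixed before it starts. A batch that would cross the end of an epoch is shortened to fit, and the epoch ends with it. Each of the first three epochs is a single batch on an arbitrary arm. Epoch $j\ge4$ proceeds as follows, with fresh samples in every stage.

**Threshold.** Give each batch of the earlier epochs the score $\bar\xi-\sqrt{2j^6/k}$, where $k$ is its length and $\bar\xi$ its average reward. Let $\tau$ be the highest score. The *leader* is the arm of a batch attaining it.

**Survey.** Let $x_Q$ be the smallest arm of the cell $Q$. All cells of level $0$ are *active*. For $l=0,1,\dots,j^6$:

1. End the stage if step 2 would bring its length above $n_{j-2}$.
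2. For each active cell $Q$ of level $l$, play $x_Q$ exactly $j4^l$ times, and let $\hat\theta_Q$ be the average reward. If $\tau-\hat\theta_Q\ge jr_Q$, *mark* $Q$. Otherwise activate its children.

Let $M$ be the last completed level, or $-1$ if there is none. A level without active cells counts as completed. Marked cells are disjoint, and those of level at most $M-4$ are called *tested*.

**Test.** For a marked cell $P$ and a tested cell $Q$, set
$$p_P=\max\{\hat\theta_P+2r_P,\ \tau-4jr_P\},\qquad d_P=\tau-p_P,\qquad q_{PQ}=\tau-|x_P-x_Q|-r_Q.$$
Write $P\to Q$ if $r_P\le jr_Q$ and $q_{PQ}\ge p_P+r_P$. In that case $0<p_P<q_{PQ}<1$. Let $\hat c$ be any solution of
$$\min_{c\ge0}\sum_Pc_Pd_P\quad\text{subject to}\quad\sum_{P\to Q}c_P\,I(p_P,q_{PQ})\ge1\ \text{ for all tested }Q.\tag{4}$$
Play each $x_P$ exactly $k_P=\lceil(1+1/j)\gamma_j\hat c_P\rceil$ times, obtaining rewards $\xi_{P,i}$. Discard a tested cell $Q$ for the rest of the epoch if
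$$\Lambda_Q=\sum_{P\to Q}\sum_{i\le k_P}\Big[\xi_{P,i}\log\frac{p_P}{q_{PQ}}+(1-\xi_{P,i})\log\frac{1-p_P}{1-q_{PQ}}\Big]\ge\gamma_j.$$
Let $\mathcal X'$ be the set of remaining arms.

**Search.** To *probe* a cell $Q$ that meets $\mathcal X'$, play the smallest arm of $Q\cap\mathcal X'$ exactly $\lceil\gamma_j\rceil r_Q^{-2}$ times, and let $U_Q$ be the average reward plus $2r_Q$.

First probe all cells of level $0$ that meet $\mathcal X'$. Then repeatedly select the probed, unopened cell with the largest $U_Q$. If $U_Q\ge\tau$, *open* it by probing its children that meet $\mathcal X'$. If $U_Q<\tau$, or if $\mathcal X'$ is empty, *quit*, which means playing the leader until the epoch ends.

The LP (4) is feasible. Indeed, $(j-2)r_P\le d_P\le4jr_P$, so $Q\to Q$ for every tested $Q$. By Pinsker's inequality, each coefficient of $c_P$ in a constraint is at least $2r_P^2$. Hence $\hat c_P\le1/(2r_P^2)$, and
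$$k_P=O(j^5r_P^{-2}),\qquad\text{the survey and the test together last }O(j^4n_{j-2})\text{ rounds},\tag{5}$$
with absolute constants. STS uses neither $T$ nor $\kappa$.

## 5 Regret Analysis

### 5.1 Stability of the linear program

Let $\Phi_\varepsilon$ be defined by (2) with $a$ replaced by
$$a_\varepsilon(y,x)=I^+\big(\theta_y+\varepsilon\Delta_y,\ \theta^\star-|x-y|-\varepsilon\Delta_y\big).$$
Also define, with empty maxima equal to zero,
$$\Psi(f)=\sum_m2^m\sum_{Q\text{ of level }m}\ \max_{x\in Q\cap S_m}f(x).$$
Up to a constant, $\Psi(f)$ is the cost of meeting the constraints one cell at a time.

**Theorem 2.** *For $\theta\in\Theta_\kappa$, $f\ge0$, $0<\varepsilon\le1/16$ and $T\ge3$:*

*(i) $\Psi(f)/A\le\Phi(f)\le128\,\Psi(f)$;*

*(ii) $\Phi_\varepsilon(f)\le\big(1+A\varepsilon\log(1/\varepsilon)\big)\Phi(f)$;*

*(iii) $\displaystyle\int_1^T\Phi\big(\mathbf 1\{T_{m(\cdot)}\le n\}\big)\frac{dn}n\le C_T(\theta)+A\,B_T(\theta)\sqrt{\log T}$.*

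Statement (i) shows that local repairs are affordable, and (ii) that a relative accuracy on the gaps suffices. Statement (iii) shows that collecting the evidence gradually costs little more than collecting it at once.

### 5.2 Finite time analysis of STS

Put $\omega(T)=(\log T)^{5/6}\log\log T$.

**Theorem 3.** *For every finite $\mathcal X\subset\mathbb R$ and every $T\ge3$:*

*(i) for all $\theta\in\Theta_\kappa$,*
$$R^{\rm STS}(T)\le C_T(\theta)+A\,B_T(\theta)\,\omega(T);$$

*(ii) STS is $A_0(\log T)^{3/2}$-good at time $T$, for an absolute constant $A_0$.*

Let $K^\star$ be the number of optimal arms and $\Delta_{\min}$ the smallest positive gap.

**Corollary 1.** *(i) For all $\mathcal X$, all $\theta\in\Theta_\kappa$ and all $T\ge3$,*
$$R^{\rm STS}(T)\le C(\theta)\big(\log T+AK^\star\omega(T)\big).$$

*(ii) Fix $\kappa$ and $b>0$. Let $\mathcal X$ and a nonconstant $\theta\in\Theta_\kappa$ vary with $T$, with $K^\star$ bounded and $C(\theta)/\Delta_{\min}\le T^{1-b}$. Then $R^{\rm STS}(T)/C_T(\theta)\to1$. Moreover, algorithms that are $T^{o(1)}$-good at time $T$ satisfy $\liminf R^\pi(T)/C_T(\theta)\ge1$.*

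As an example, take the triangle $\theta(x)=0.8-0.5|x-0.5|$ from the experiments of Magureanu et al., on an odd number $K\le\sqrt T$ of equally spaced arms, with a fixed known Lipschitz constant. Here $N_m\asymp1$, $T_m\asymp4^m$, and $z_m\asymp2^m$ on nonempty shells. The last nonempty shell $m^\circ$ has $2^{m^\circ}\asymp K$, so
$$\ell_T(x)=\log(T/K^2)+O\big(1+m^\circ-m(x)\big).$$
Theorem 2(i) gives $C(\theta)\asymp K$ and $C_T(\theta)=C(\theta)(\log(T/K^2)+O(1))$. For $K\asymp T^\beta$ with $\beta<1/2$, the optimal regret is therefore
$$(1-2\beta+o(1))\,C(\theta)\log T.$$
For every $\beta>0$, the bound (1) exceeds this by a power of $T$.

Some dependence on $\kappa$ in Corollary 1(i) is necessary. For two distant arms with means $1/2$ and $1-\kappa$, $C(\theta)$ tends to zero with $\kappa$, whereas the first round has constant regret for one of the two orderings.

## 6 Arms in Higher Dimension

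The definition of $C(\theta)$, and its role for a fixed instance, extend to arms in any metric space. Uniform optimality does not.

**Theorem 4.** *Equip $\mathbb R^d$ with the supremum norm. Let $\Gamma=3$ if $d=2$, and let $\Gamma$ be any constant if $d=3$. For every large enough $T$ there is a finite set $\mathcal X\subset[-1,1]^d$ on which every algorithm satisfies*
$$R^\pi(T)>\Gamma\,C(\theta)\log T$$
*for some $1$-Lipschitz $\theta:\mathcal X\to[1/4,3/4]$ with a unique best arm.*

The construction hides one informative arm among many similar ones. It is a concrete case of the obstruction identified by Wagenmaker and Foster (2023): an optimal allocation can be much harder to find than to use. Bachoc et al. (2021) observed a related contrast between dimension one and higher dimensions in noiseless certified optimization.

## 7 Conclusion

For arms on a line, the asymptotically optimal regret is attained with a relative error that does not depend on the number of arms or on the gaps. When these vary polynomially with the horizon, the exact leading term is $C_T(\theta)$.

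The constants in our upper bound are very large, and STS is not meant as a practical method. We do not claim that $\omega(T)$ is the best remainder, and the sharp bounds exclude means equal to $0$ or $1$. When the smallest gaps cannot be resolved by time $T$, as for a continuum of arms, the remainder can dominate $C_T(\theta)$. Our results give no exact constant in that regime.

## Appendix A. Proof of Theorem 1

We begin with two lemmas that are also used in Appendix B.

For $p\le q$ in $[\kappa/2,1-\kappa/2]$, we have $2(q-p)^2\le I(p,q)\le A(q-p)^2$, and both partial derivatives of $I$ are at most $A(q-p)$ in absolute value. Consequently, for $s,s'\ge0$,
$$I(p,q)-I^+(p+s,q-s')\le A(q-p)\min\{q-p,\ s+s'\}.\tag{6}$$
We repeatedly use the Lipschitz inequality $\Delta_y-|x-y|\le\Delta_x$.

**Lemma 1.** *Fix $y\in\mathcal X$. Suppose that $0\le f\le\phi_mr_m$ on $S_m$ for all $m$, and that $f(x)=0$ unless $\Delta_y-|x-y|>-r_{m(x)}/4$. Then*
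$$\Psi(f)\le6\sum_{m:\,r_m<8\Delta_y}\phi_m.$$
*In particular, $f=0$ if $y$ is optimal.*

*Proof.* If $x\in S_m$ and $f(x)>0$, then $\Delta_y-r_m\le|x-y|<\Delta_y+r_m/4$. These points lie in two intervals of length $5r_m/4$, and hence in at most six cells of level $m$. Moreover, $r_m/2<\Delta_x\le\Delta_y+|x-y|<2\Delta_y+r_m/4$, which gives $r_m<8\Delta_y$. $\square$

**Lemma 2.** *For $0\le\varepsilon\le1/16$, we have $\Phi_\varepsilon\le128\Psi$. If $c,e\ge0$ satisfy $\sum_yc_y(a_\varepsilon(y,x)+e(y,x))\ge f(x)$ for all $x\in\mathcal X^-$, then*
$$\Phi_\varepsilon(f)\le\sum_yc_y\big(\Delta_y+128\,\Psi(e(y,\cdot))\big).$$

*Proof.* Let $x,y\in S_m$ share a cell of level $m+2$. Then $(1-2\varepsilon)\Delta_y-|x-y|\ge r_m/8$, so $a_\varepsilon(y,x)\ge r_m^2/32$. For a cell $Q$ of level $m$, the constraints on $Q\cap S_m$ are therefore met by placing mass $32r_m^{-2}\max_{Q\cap S_m}f$ on each of at most four arms of $Q\cap S_m$. Summing the costs proves the first claim.

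For the second, add to $c$ an optimal solution for the right-hand side $\sum_yc_ye(y,\cdot)$, and use the subadditivity and homogeneity of $\Psi$. $\square$

A nonempty shell with $T_m\le T$ has $m\le m_T$. Lemma 2 and (3) thus give
$$\Phi(\mathbf 1\{T_{m(\cdot)}\le T\})\le128B_T,\qquad C_T\le128B_T\log T.\tag{7}$$

*Proof of Theorem 1.* Let $u=\lceil\log_2(4\kappa^{-1}\log T)\rceil$ and $\delta=2^{-u}$. Fix $x\in S_m$, put $s=\delta r_m$, and define
$$\lambda_y=\max\{\theta_y,\ \theta^\star+s-|x-y|\}.$$
Then $\lambda\in\Theta_{\kappa/2}$, and the gap of $y$ under $\lambda$ is $\min\{\Delta_y+s,|x-y|\}$. It follows that $N_l(\lambda)\le N_l+3\le4N_l$, so $T_l(\lambda)\le4T_l$ for all $l$.

Let $t_Y$ be the number of plays in $Y=\{y:|x-y|\le s/2\}$. Under $\theta$, the set $Y$ lies in shells of index at most $m+1$. Under $\lambda$, its complement lies in shells of index at most $m+u$. By $G$-goodness and (3),
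$$\mathbb E_\theta[t_Y]\le20\,GT_m,\qquad\mathbb E_\lambda[T-t_Y]\le8\cdot10^u\,GT_m.$$

Put $c_y=\mathbb E_\theta[t_y(T)]$. The divergence decomposition and the Bretagnolle–Huber inequality (Lattimore and Szepesvári, 2020, Lemma 15.1 and Theorem 14.2) state that every event $E$ determined by the first $T$ rounds satisfies
$$\mathbb P_\theta(E)+\mathbb P_\lambda(E^c)\ge\tfrac12\exp\Big(-\sum_yc_yI(\theta_y,\lambda_y)\Big).$$
Take $E=\{t_Y\ge T/2\}$ and apply Markov's inequality. With $\beta=\log(112\cdot10^uG)$, we obtain
$$\sum_yc_yI(\theta_y,\lambda_y)\ge(\ell_T(x)-\beta)_+.$$

Let $e(y,x)=I(\theta_y,\lambda_y)-a(y,x)\ge0$. This vanishes unless $\Delta_y-|x-y|>-s$, and by (6) it is at most $A\delta r_m^2$. Lemma 1 gives $\Psi(e(y,\cdot))\le A\delta\Delta_y$; in particular, optimal arms contribute nothing. By Lemma 2,
$$\Phi((\ell_T-\beta)_+)\le(1+A\delta)R^\pi(T).$$
By (7), the left side lies between $C_T-128\beta B_T$ and $C_T$, and $\delta C_T\le AB_T$. Hence $R^\pi(T)\ge C_T-A\beta B_T$. Finally, $\beta\le A(\log G+\log\log T)$. $\square$

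## Appendix B. Proof of Theorem 2

**(i)** The upper bound is in Lemma 2. Since $a(y,\cdot)\le Ar_m^2$ on $S_m$, Lemma 1 gives $\Psi(a(y,\cdot))\le A\Delta_y$. Every $c$ feasible in (2) therefore satisfies
$$\Psi(f)\le\sum_yc_y\Psi(a(y,\cdot))\le A\sum_yc_y\Delta_y.$$

**(ii)** Let $e=a-a_\varepsilon$. By (6), $e(y,\cdot)\le Ar_m\min\{r_m,\varepsilon\Delta_y\}$ on $S_m$. Lemma 1 gives $\Psi(e(y,\cdot))\le A\varepsilon\log(1/\varepsilon)\Delta_y$. Apply Lemma 2 to an optimal solution for $\Phi(f)$.

**(iii)** Write $\ell=\ell_T$ and $w_y=\ell(y)+3$. The integral equals $\int_0^\infty\Phi(\mathbf 1\{\ell>v\})\,dv$. If $a(y,x)>0$, then $\Delta_x<2\Delta_y$, so $m(x)\ge m(y)-1$. By (3) and $\log10<3$, such a pair satisfies
$$0\le w_y-\ell(x)\le3\big(m(x)-m(y)+2\big).\tag{8}$$

Let $c$ be optimal for $\Phi(\ell)$. For $v>0$, define
$$c^v_y=\frac{c_y}{w_y}\mathbf 1\{v<w_y\},\qquad e^v(y,x)=a(y,x)\frac{w_y-\ell(x)}{\ell(x)}\quad\text{if }v<\ell(x),$$
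and $e^v(y,x)=0$ otherwise. If $\ell(x)>v$, then by (8),
$$\sum_yc_y^v\big(a(y,x)+e^v(y,x)\big)=\frac1{\ell(x)}\sum_yc_ya(y,x)\ge1.$$
Since $\ell$ is constant on shells, Lemma 1 and (8) give
$$\int_0^\infty\Psi(e^v(y,\cdot))\,dv\le A\sum_{m\ge m(y)-1}r_m\,(m-m(y)+2)\le A\Delta_y.$$
By Lemma 2, the integral in (iii) is at most $C_T+A\sum_yc_y\Delta_y/w_y$.

Put $b=\sqrt{\log T}$. By (7), the terms of this sum with $w_y>b$ total at most $C_T/b\le128bB_T$. By (8), the variables with $w_y\le b$ appear only in constraints with $\ell(x)\le b$. Setting them to zero and adding a solution for $\ell\,\mathbf 1\{\ell\le b\}$ preserves feasibility. As $c$ is optimal, their total cost is at most $\Phi(\ell\,\mathbf 1\{\ell\le b\})\le128bB_T$. Since $w_y\ge3$, this proves (iii). $\square$

## Appendix C. Proof of Theorem 3

We consider epochs $j>j_0$, where $j_0$ is a large absolute constant. By (5), the search then lasts at least $n_j/2$ rounds. We write $\mathrm{poly}(j)$ for a bound $Aj^k$ with $k$ absolute, and $\zeta_j$ for a bound $\mathrm{poly}(j)e^{-j}$. Thus $\sum_j\zeta_j\le A$. Lemmas 3–6 hold for all $\theta\in\Theta$, with absolute constants.

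Let $\mathbb P_j$ denote probability given the history before epoch $j$. Put $D=\theta^\star-\tau$, and fix an optimal arm $x^\star$. Call the epoch *$m$-calibrated* if $0\le D\le r_m/j^3$.

We imagine that the rewards for every cell are drawn at the start of each stage, whether or not they are used. Then $\hat\theta_Q$ is defined for all cells, and $U_Q$ for all cells that meet $\mathcal X'$.

### C.1 The threshold and the search

Say that the epoch *misses* if $x^\star\notin\mathcal X'$, or if some cell of level at most $j^6$ containing $x^\star$ has $U_Q<\theta^\star$.

**Lemma 3.** *Suppose that $D\ge0$. Then $\mathbb P_j(\text{miss})\le2e^{-\gamma_j}$. If the epoch does not miss, the search never quits and every opened cell has $U_Q\ge\theta^\star$.*

*Proof.* Condition on the survey. At most one tested cell $Q$ contains $x^\star$. For $P\to Q$,
$$\theta_{x_P}\ge\theta^\star-|x_P-x^\star|\ge q_{PQ}.$$
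When $p<q\le t$, we have $tp/q+(1-t)(1-p)/(1-q)\le1$. Thus $e^{\Lambda_Q}$ has mean at most one, and $Q$ is discarded with probability at most $e^{-\gamma_j}$.

If $x^\star\in\mathcal X'$, Hoeffding's inequality shows that a given cell containing $x^\star$ has $U_Q<\theta^\star$ with probability at most $e^{-2\gamma_j}$. The first claim follows from $(j^6+1)e^{-2\gamma_j}\le e^{-\gamma_j}$.

A completed probe has level at most $j^6$. Without a miss, at every selection there is therefore a probed, unopened cell that contains $x^\star$ and has $U_Q\ge\theta^\star\ge\tau$. $\square$

Call a probe *$m$-justified* if its cell has level $0$ or has a parent $Q'$ with $U_{Q'}\ge\theta^\star-r_m/4$.

**Lemma 4.** *Given $\mathcal X'$, the expected number of plays of $S_m$ in $m$-justified probes is at most $Aj^54^m$ times the number of cells of level $m$ that meet $S_m\cap\mathcal X'$.*

*Proof.* Fix such a cell $W$, and consider probes of arms in $W\cap S_m$. There is at most one at each level $l\le m$, and at most $2^i$ at level $m+i$. Levels up to $m+5$ contribute at most $Aj^54^m$ plays.

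For $i\ge6$, the parent has width $r'\le r_m/32$, and its probed arm has mean at most $\theta^\star-r_m/2+r'$. Justification requires an upward deviation of at least $r_m/4-3r'\ge r_m/8$. By Hoeffding's inequality, this has probability at most $\exp(-4^i/128)$. It remains to note that
$$\sum_i2^i\lceil\gamma_j\rceil4^{m+i}\exp(-4^i/128)\le Aj^54^m.\qquad\square$$

**Lemma 5.** *For every $m$:*

*(a) $\mathbb P(\text{epoch $j$ is not $m$-calibrated})\le\mathrm{poly}(j)\,T_m/n_{j-1}$;*

*(b) the expected number of plays of $S_m$ in the search stage, outside $m$-justified probes, is at most $\zeta_jT_m$.*

*Proof.* Let $E_j$ be the event that every batch before epoch $j$ has average within $\sqrt{2j^6/k}$ of its mean, where $k$ is its length. There are at most $n_{j-1}$ batches, so
$$\mathbb P(E_j^c)\le2n_{j-1}e^{-4j^6}\le n_j^{-2}.$$
On $E_j$, the threshold is at most the mean of the leader, and so $D\ge0$.

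Let $F_{j,m}$ be the event that no batch in epochs $1,\dots,j$ has both length at least $4^m$ and gap at most $r_m$. Suppose that $F_{j,m}\cap E_j$ holds and epoch $j$ does not miss. By Lemma 3, at least $n_j/2$ rounds are spent in probes that are justified for every shell.

Among these rounds, plays of arms with gap at most $r_m$ come from probes of level below $m$, or from one final shortened batch of length below $4^m$. They number at most
$$\lceil\gamma_j\rceil\sum_{l<m}4^lN_l+4^m\le Aj^5T_m.$$
By Lemma 4, the justified plays of shells $i<m$ have expected total at most $Aj^5\sum_{i<m}2^iz_i\le Aj^5T_m$. Markov's inequality and Lemma 3 give
$$\mathbb P(F_{j,m})\le n_j^{-2}+2e^{-\gamma_j}\mathbb P(F_{j-1,m})+Aj^5T_m/n_j.$$
Since $n_je^{-\gamma_j}=n_{j-1}e^{-j}$, the numbers $v_j=n_j\mathbb P(F_{j,m})$ satisfy $v_j\le2e^{-j}v_{j-1}+Aj^5T_m$. Starting from $v_{j_0}\le n_{j_0}$, induction gives $v_j\le Aj^5T_m$.

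On $E_j\setminus F_{j-1,m'}$, we have $0\le D\le(1+2\sqrt2j^3)r_{m'}\le4j^3r_{m'}$. Take $m'=m+\lceil\log_2(4j^6)\rceil$. By (3), $T_{m'}\le\mathrm{poly}(j)T_m$, which proves (a).

For (b), work on $E_j$. A play of the kind in question has one of two causes: a cell with $\tau\le U_Q<\theta^\star-r_m/4$ was opened, or the search quit with a leader in $S_m$. In both cases $D>r_m/4$, and by Lemma 3 the epoch misses. Since $D$ is determined before the epoch, the expected number of these plays is at most
$$n_j\big(n_j^{-2}+2e^{-\gamma_j}\,\mathrm{poly}(j)\,T_m/n_{j-1}\big)\le\zeta_jT_m.\qquad\square$$

### C.2 The survey

From now on, "active" and "marked" refer to the survey continued through all levels. The actual survey is its restriction to levels at most $M$. A cell $Q$ with $x_Q\in S_m$ is *deep* if $r_Q\le r_m/(32j)$, and *shallow* otherwise.

**Lemma 6.** *In an $m$-calibrated epoch, for $\alpha\in\{1,2\}$ and integers $k\ge0$,*
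$$\sum_{Q\text{ shallow},\,x_Q\in S_m}r_Q^{-\alpha}\le Aj^32^{(\alpha-1)m}z_m,\qquad\sum_{Q\text{ deep},\,x_Q\in S_m}r_Q^{-\alpha}\,\mathbb P_j(Q\text{ active})\le\zeta_j2^{(\alpha-1)m}z_m,$$
$$\sum_{Q:\ r_Q\ge r_{m+k},\ \Delta_{x_Q}\le r_m}r_Q^{-\alpha}\le3\cdot8^k\,2^{(\alpha-1)m}H_m.$$

*Proof.* A cell of level $m$ has one ancestor at each earlier level and at most $2^i$ descendants at level $m+i$. Summing geometric series gives the first and third bounds.

If a deep cell of level $m+i$ is active, its parent $Q'$ was not marked. Hence
$$\hat\theta_{Q'}-\theta_{x_{Q'}}>r_m/2-D-(j+1)r_{Q'}\ge r_m/8.$$
This has probability at most $\exp(-j4^i/128)$. The second bound follows from $\sum_{i:\,2^i\ge32j}8^i\exp(-j4^i/128)\le Ae^{-j}$. $\square$

*Proof of Theorem 3(ii).* In an $m$-calibrated epoch, Lemma 6 and (5) bound the expected survey and test plays of $S_m$ by $Aj^8T_m$. By (5) and Lemma 5(a), the uncalibrated case adds at most $\zeta_jT_m$. By Lemmas 4 and 5(b), the search adds at most $Aj^5T_m$. The epochs up to $j_0$ contain a bounded number of rounds. Summing over $j\le1+(\log T)^{1/6}$ proves the claim. $\square$

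Call a cell *accurate* if $|\hat\theta_Q-\theta_{x_Q}|\le r_Q$. This fails with probability at most $2e^{-2j}$. Call an arm $y\in\mathcal X^-$ *regular* if $0\le D\le\Delta_y/j$ and all cells containing $y$ of width at least $\Delta_y/(4j)$ are accurate.

**Lemma 7.** *A regular arm $y$ lies in a marked cell $P$ with*
$$\frac{\Delta_y}{4j}\le r_P\le\frac{2\Delta_y}j,\qquad\theta_y\le p_P\le\theta_y+4r_P.$$

*Proof.* An accurate cell $Q\ni y$ satisfies $|\hat\theta_Q-\theta_y|\le2r_Q$. For the cell $Q\ni y$ of width in $[\Delta_y/(4j),\Delta_y/(2j))$, this gives
$$\tau-\hat\theta_Q\ge(1-2/j)\Delta_y\ge jr_Q.$$
So this cell or one of its ancestors is marked. Call the marked cell $P$. It is accurate, and hence $jr_P\le\Delta_y+2r_P$, which gives the upper bound on $r_P$. Finally,
$$\tau-4jr_P\le\theta_y\le\hat\theta_P+2r_P\le\theta_y+4r_P.\qquad\square$$

For a cell $W$ of level $m\le3j^6$, let $\mathcal G_W$ be the event that all cells of width at least $r_m/j^3$ within distance $j^2r_m$ of $W$ are accurate. There are $O(j^5)$ such cells at each of $O(j^6)$ levels. Hence
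$$\mathbb P_j(\mathcal G_W^c)\le\zeta_j.\tag{9}$$
For $x\in\mathcal X^-$, write $\mathcal G(x)=\mathcal G_W$, where $W$ is the cell of level $m(x)$ containing $x$.

### C.3 The test

**Lemma 8.** *For every cell $W$ of level $m\le2j^6$,*
$$\mathbb P(W\cap S_m\cap\mathcal X'\ne\emptyset)\le\zeta_j+\mathrm{poly}(j)\,T_m/n_{j-2}.$$

*Proof.* By Lemma 5(a), we may condition on an $m$-calibrated epoch. Put $k=\lceil\log_2(128j)\rceil$. If $m+k>j^6$, the claim is trivial, because $T_m\ge4^m\ge n_{j-2}/\mathrm{poly}(j)$.

Otherwise, by Lemma 6, completing the levels up to $m+k$ takes at most $\mathrm{poly}(j)T_m$ plays in expectation. Thus
$$\mathbb P_j(M<m+k)\le\mathrm{poly}(j)\,T_m/n_{j-2}.$$
In view of (9), we may now condition on a survey for which $M\ge m+k$ and $\mathcal G_W$ holds.

Every arm of $W\cap S_m$ is then regular. By Lemma 7, these arms are covered by at most $8j$ marked cells $Q\subset W$, with $r_m/(8j)\le r_Q\le2r_m/j$. All these cells are tested. Fix one of them. If $P\to Q$, then
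$$r_Q+|x_P-x_Q|\le d_P\le4jr_P\le8jr_m.$$
So $r_P\ge r_m/(32j^2)$, and $P$ is within distance $8jr_m$ of $W$. Hence $P$ is accurate, and
$$\kappa\le\theta_{x_P}\le p_P<q_{PQ}\le1-\kappa.$$

Each summand of $\Lambda_Q$ is a decreasing function of the reward, so its mean is at least $I(p_P,q_{PQ})$. Its squared range is at most $A(q_{PQ}-p_P)^2\le AI(p_P,q_{PQ})$. By (4),
$$\mu:=\sum_{P\to Q}k_PI(p_P,q_{PQ})\ge(1+1/j)\gamma_j.$$
Hoeffding's inequality bounds the probability of $\Lambda_Q<\gamma_j$ by
$$\exp\big(-(\mu-\gamma_j)^2/(A\mu)\big)\le\exp(-j^3/A)\le\zeta_j.$$
A union bound over the cells $Q$ completes the proof. $\square$

Put $V_j=\Phi(\mathbf 1\{T_{m(\cdot)}\le n_{j-1}\})$.

**Lemma 9.** *Suppose that $m_0\le2j^6$, that $j^8T_{m_0}\le n_{j-1}$, and that the epoch is $m_0$-calibrated. Under $\mathbb P_j$, the expected regret of the test stage on $S_0\cup\dots\cup S_{m_0}$ is at most*
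$$\Big(1+\frac{A\log j}j\Big)\gamma_jV_j+Aj^3H_{m_0}.$$

*Proof.* Put $\rho=r_{m_0}/(32j)$. Call a marked cell $Q$ with $r_Q>\rho/j$ *sound* if $\Delta_{x_Q}\ge jr_Q/2$ and $\mathcal G(x_Q)$ holds, and *unsound* otherwise. An accurate marked cell satisfies the first condition, and this condition implies $m(x_Q)\le3j^6$. By (9), every cell of width above $\rho/j$ therefore satisfies
$$\mathbb P_j(Q\text{ is marked and unsound})\le\zeta_j.\tag{10}$$

*Step 1: from regret to the objective of (4).* Consider the variables $P$ with $x_P\in S_m$, for some $m\le m_0$. By (5), (10) and Lemma 6 with $\alpha=2$, the deep cells and the shallow unsound cells contribute expected regret at most $\zeta_jz_m$. Rounding up $k_P$ on the other cells costs at most $Aj^3z_m$.

A shallow sound cell has $r_P>\rho$, and $x_P$ is regular. Lemma 7 gives
$$d_P\ge\Delta_{x_P}-D-4r_P\ge(1-9/j)\Delta_{x_P}.$$
The remaining regret, over all $m\le m_0$, is thus at most
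$$(1+A/j)\,\gamma_j\sum_{P:\,r_P>\rho}\hat c_Pd_P.\tag{11}$$

*Step 2: an exchange argument.* Constraints with $r_Q\le\rho/j$ involve only variables with $r_P\le\rho$. So if $\nu\ge0$ satisfies all constraints with $r_Q>\rho/j$, then $\nu_P+\hat c_P\mathbf 1\{r_P\le\rho\}$ is feasible in (4). By optimality of $\hat c$,
$$\sum_{P:\,r_P>\rho}\hat c_Pd_P\le\sum_P\nu_Pd_P.\tag{12}$$

*Step 3: construction of $\nu$.* Let $\varepsilon=10/j$ and $f(x)=\mathbf 1\{\Delta_x>\rho/2\}$, and let $c$ be optimal for $\Phi_\varepsilon(f)$. For each variable $P$ of (4), set
$$\nu_P=\sum_{y\in P\cap\mathcal X^-:\ \theta_y\le p_P}c_y+r_P^{-2}\,\mathbf 1\{P\text{ is unsound}\}.$$
Let $Q$ be tested, with $r_Q>\rho/j$. If $Q$ is unsound, its constraint holds because $Q\to Q$.

Suppose that $Q$ is sound, and put $x=x_Q$. Then $f(x)=1$. Any $y$ with $a_\varepsilon(y,x)>0$ satisfies $\Delta_y-|x-y|>20\Delta_y/j$. Consequently,
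$$\rho/4<\Delta_x/2<\Delta_y<j\Delta_x/20,\qquad|x-y|<\Delta_y.$$
Since $D\le32\rho/j^2\le\Delta_y/j$ and $\mathcal G(x)$ holds, $y$ is regular. This includes $y=x$.

Let $P$ be the marked cell containing $y$. Applying Lemma 7 to $x$ and to $y$ gives
$$\frac{r_Q}{16}\le\frac{\Delta_x}{8j}\le r_P\le\frac{2\Delta_y}j\le\frac{\Delta_x}{10}\le jr_Q.$$
So $P$ has level at most $M$, and is a variable of (4). Using also $r_Q\le4\Delta_y/j$, we get
$$\theta_y\le p_P\le\theta_y+8\Delta_y/j,$$
$$q_{PQ}\ge\theta^\star-D-|x-y|-r_P-r_Q\ge\theta^\star-|x-y|-7\Delta_y/j.$$
Hence $q_{PQ}-p_P\ge5\Delta_y/j\ge r_P$, so $P\to Q$. By monotonicity, $I(p_P,q_{PQ})\ge a_\varepsilon(y,x)$. The constraint of $Q$ now follows from $\sum_yc_ya_\varepsilon(y,x)\ge1$.

*Step 4: the cost of $\nu$.* If $\theta_y\le p_P$, then $d_P\le\Delta_y$. Since marked cells are disjoint,
$$\sum_P\nu_Pd_P\le\Phi_\varepsilon(f)+4j\sum_{P\text{ unsound}}r_P^{-1}.$$
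Each cell in the last sum has $x_P\in S_m$ for some $m\le m_0$, or has $\Delta_{x_P}\le r_{m_0}$. Apply (10) and the three bounds of Lemma 6, with $\alpha=1$ and $k=\lceil\log_2(32j^2)\rceil$. They show that the last term has expectation at most $\zeta_jH_{m_0}$.

If $f(x)=1$, then $2^{m(x)-m_0}<64j$. By (3),
$$T_{m(x)}\le(64j)^4T_{m_0}\le j^8T_{m_0}\le n_{j-1}.$$
Theorem 2(ii) therefore gives $\Phi_\varepsilon(f)\le(1+Aj^{-1}\log j)V_j$. Together with (11) and (12), this proves the lemma. $\square$

### C.4 Proof of Theorem 3(i)

Let $J$ be the epoch containing round $T$, so that $J\le1+(\log T)^{1/6}$. We first dispose of three small contributions.

- Shells beyond $m_T$ are either empty or contribute at most $r_{m_T}T\le B_T$.
- Epochs up to $j_0$ contribute at most $n_{j_0}\le AB_T$.
- In epoch $j$, shells beyond $2j^6$ contribute at most $n_j4^{-j^6}\le\zeta_j$.

It remains to treat the shells $m\le\bar m_j=\min\{m_T,2j^6\}$ in the epochs $j_0<j\le J$. For these, we let epoch $J$ run to completion.

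*Survey and test.* Let $m_0$ be the largest $m\le\bar m_j$ such that the epoch is $m$-calibrated and $j^8T_m\le n_{j-1}$. Set $m_0=-1$ if there is none. This index is determined before the epoch. By Lemma 5(a), for $m\le\bar m_j$,
$$\mathbb P(m>m_0)\le\mathrm{poly}(j)\,T_m/n_{j-1}.$$
By (5), the shells with $m_0<m\le\bar m_j$ contribute expected regret at most
$$\sum_{m\le\bar m_j}\mathrm{poly}(j)\,r_mT_m\,\frac{n_{j-2}}{n_{j-1}}\le\zeta_jB_T.$$

On the shells $m\le m_0$, the survey costs at most $Aj^4B_T$ by Lemma 6. Since $V_j\le128B_T$ by (7), Lemma 9 bounds the cost of the test by $h_jV_j+Aj^4(\log j)B_T$. For $j<J$,
$$h_jV_j\le\int_{n_{j-1}}^{n_j}\Phi(\mathbf 1\{T_{m(\cdot)}\le n\})\frac{dn}n,$$
and $h_JV_J\le AJ^5B_T$. By Theorem 2(iii), the total regret of these two stages is at most
$$C_T+AB_T\big(\sqrt{\log T}+J^5\log J\big).$$

*Search.* By Lemmas 4, 5(b) and 8, the expected regret of the search on $S_m$ in epoch $j$ is at most
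$$Aj^5z_m\min\{1,\ \zeta_j+\mathrm{poly}(j)T_m/n_{j-2}\}+\zeta_jH_m.$$
If $T_m\le n_{j-3}$, this is at most $\zeta_jH_m$. If $T_m\ge n_{j+1}$, we use instead the trivial bound
$$r_mn_j\le H_m\,n_j/n_{j+1}\le\zeta_jH_m.$$
For each $m$, at most four epochs fall in neither case. The total is therefore at most
$$AJ^5\sum_{m\le m_T}z_m+\sum_j(2j^6+1)\zeta_jB_T\le AJ^5B_T.$$
Adding the contributions proves the theorem. $\square$

### C.5 Proof of Corollary 1

We may assume that $\mathcal X^-\ne\emptyset$. Let $m^\circ$ be the index of the last nonempty shell. We have $N_l\le K^\star+\sum_{i\ge l}2^{-i}z_i$, $z_{m^\circ}\ge2^{m^\circ}$ and $\Psi(1)=\sum_iz_i$. By Theorem 2(i),
$$B_T\le H_{m^\circ}\le2^{m^\circ+1}K^\star+2\Psi(1)\le4K^\star\Psi(1)\le AK^\star C(\theta).$$
Since $C_T\le C(\theta)\log T$, statement (i) follows from Theorem 3.

For (ii), note that $T_{m^\circ}\le H_{m^\circ}/\Delta_{\min}\le AK^\star T^{1-b}$. Hence $C_T\ge C(\theta)(b\log T-O(1))$. The error terms in Theorems 1 and 3(i) are then $o(C_T)$, and Theorem 1 applies to STS by Theorem 3(ii). $\square$

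## Appendix D. Proof of Theorem 4

Put $r=(\log T)^{-2}$, $s=r/100$, $\sigma=r+s$ and $b=1/5$. The arms are $x^\star=(1,0,\dots,0)$ and the points of
$$X_0=\{0\}\times(\sigma\mathbb Z\cap[-0.1b,0.1b])^{d-1},\qquad X_1=\{-b,b\}\times(\sigma\mathbb Z\cap[-0.9b,0.9b])^{d-1}.$$
Distinct arms are at distance at least $\sigma$. Every point of $X_0$ is at distance exactly $b$ from every point of $X_1$.

Let $\theta^0$ equal $1/2$ at $x^\star$, $1/2-r$ on $X_1$, and $1/2-b+s$ on $X_0$. We modify it in two ways:

- for $x\in X_1$, let $\theta^{x,+}$ raise the mean of $x$ by $\sigma$;
- for $y\in X_0$, let $\theta^{y,-}$ lower the mean of $y$ by $\sigma$.

For large $T$, all these instances are $1$-Lipschitz, take values in $[1/4,3/4]$, and have a unique best arm. Their positive gaps are at least $s$. The feasible choice $c_x=1/(2\Delta_x^2)$ shows that each has $C(\theta)\le|\mathcal X|/(2s)=O(r^{-d})$.

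Under $\theta^{y,-}$, we have $\Delta_y=b+r$, so $a(y,x)\ge2r^2$ for every suboptimal $x$. Therefore
$$C(\theta^{y,-})\le\frac{b+r}{2r^2}.\tag{13}$$

Suppose that $R^\pi(T)\le\Gamma C(\theta)\log T$ on all these instances. The regret on each of them is then $O(r^{-d}\log T)$.

*Each arm of $X_1$ is played often under $\theta^0$.* We use the change of measure of Lai and Robbins (1985). Let
$$\iota=I(1/2-r,1/2+s)\sim2\sigma^2,\qquad k=\lfloor0.98\log T/\iota\rfloor,$$
and fix $x\in X_1$. Under $\theta^{x,+}$, the event $\{t_x(T)<k\}$ entails a loss of at least $s(T-k)$. Its probability is therefore at most $T^{-1+o(1)}$.

Under $\theta^0$, the log-likelihood ratio against $\theta^{x,+}$ of the successive rewards of $x$ is a random walk with drift $\iota$ and step variance $O(\iota)$. By Kolmogorov's maximal inequality, it stays below $0.99\log T$ for $k$ steps with probability $1-O(1/\log T)$. Hence, uniformly in $x$,
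$$\mathbb P_{\theta^0}(t_x(T)<k)\le T^{0.99}\,T^{-1+o(1)}+O(1/\log T)=o(1).\tag{14}$$

*Some lowered arm goes unnoticed.* Under $\theta^0$, the arms of $X_0$ have gap $b-s$, and $|X_0|\asymp r^{1-d}$. So some $y\in X_0$ has $\mathbb E_{\theta^0}[t_y(T)]=O(r^{-1}\log T)$. The KL divergence between the laws of the history under $\theta^0$ and $\theta^{y,-}$ is then
$$O(\sigma^2r^{-1}\log T)=o(1).$$
By Pinsker's inequality, (14) also holds under $\theta^{y,-}$.

The regret on $\theta^{y,-}$ is thus at least $(1-o(1))\,r|X_1|k$. By (13), its ratio to $C(\theta^{y,-})\log T$ is at least
$$(1-o(1))\cdot2\Big(\frac{1.8b}\sigma\Big)^{d-1}\frac{0.98\,r^3}{b\,\sigma^2}.$$
For $d=2$, this tends to $3.528/1.01^3>3$. For $d=3$, it tends to infinity. In both cases we have a contradiction for large $T$. $\square$
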